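# A Short Proof, and a Correction, of the Cost Bound for Adaptive Reward Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Zhang, Ma, Singla and Zhu (2020) bounds the time their Fast Adaptive Attack (FAA) needs to impose a target policy on an $\epsilon$-greedy Q-learner. We give a short, self-contained proof that FAA succeeds and that its cost is polynomial in the regime they consider. Their inequality as printed cannot be proved, because it is false: we exhibit an MDP with one target state on which every attack violates it. When the MDP ends its own episodes, our proof gives the printed bound with its second term multiplied by $|S|$, and this factor is necessary up to logarithms. When a time limit cuts episodes off, even that bound fails, and we prove a weaker one that is still polynomial.

## 1. Introduction

A system that learns from user feedback can be retrained by anyone able to forge that feedback. How serious this is depends on how long the forger needs. Zhang et al. (2020) studied the question for Q-learning. Their attack, FAA, watches the learner's Q-table and steers the learner to one target state after another. For $k$ target states, maximum episode length $H$ and $\epsilon$-diameter $D_\epsilon$, their Theorem 5 asserts that the attack cost satisfies

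$$
J_\infty(\phi_{FAA})\le k\frac{|S||A|H}{1-\epsilon}+\frac{|A|}{1-\epsilon}\left[\frac{|A|}{\epsilon}\right]^kD_\epsilon. \tag{1}
$$

Our running example shows what (1) overlooks. A long corridor lies behind a door that rarely opens, and the only target state is at the far end. The corridor tolerates isolated mistakes but ejects an agent that makes several in a row. A well-trained agent needs about one opening of the door, so $D_\epsilon$ is about one waiting time. A badly initialized agent gains only a few steps per opening, whatever rewards it receives. The costs of teaching and of travelling therefore multiply, whereas (1) adds them.

This paper makes three contributions.

1. We show that (1) is false, for FAA and for every other attack.
2. We prove the corrected bound by a counting argument and one sweep through the states. The proof is in Appendix B and relies on no outside result.
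3. We extend the proof to time-limited episodes, and show that the bound has to change there.

## 2. Related Work

**Adaptive poisoning and teaching.** FAA, its division into phases, and the idea of charging $H$ rounds to each teaching episode are due to Zhang et al. (2020). Theirs is the only earlier argument for (1) that we know. It solves a recursion over action ranks, then runs an induction over target states using three auxiliary policies and a first-passage decomposition. Our proof needs none of these steps. Zhang et al. (2021) sharpen the number of visits needed to teach one state and analyze a different navigating teacher. Their "peacock" lower bound puts many target states behind a passage that is hard to cross. Our corridor combines that idea with the combination lock (Koenig and Simmons, 1993; see Jin et al., 2018), and needs only one target.

**Attack feasibility.** Rangi et al. (2022) and Aguilar Escamilla et al. (2026) ask when bounded poisoning can succeed at all. The latter recover the feasibility threshold that Zhang et al. (2020) gave for non-adaptive attacks. Our subject is the speed of the adaptive attack.

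**Perturbed Markov chains.** O'Cinneide (1993) and Thiede et al. (2015) bound relative changes in a stationary distribution under entrywise changes in the transition probabilities. Our Lemma 6 is an estimate of this kind, for changes that may depend on the history. Its second part uses a piecewise linear change of scale, a classical device for birth-and-death chains.

## 3. The Threat Model

We use the model of Zhang et al. (2020).

The environment is a finite MDP $(S,A,R,P,\mu_0)$. Here $S$ consists of the states at which the agent acts, and all of them are reachable. An episode lasts at most $H$ rounds, after which the state is redrawn from $\mu_0$. This can happen in two ways, and we treat both.

- The MDP is **self-terminating** if its transitions end every episode within $H$ rounds. An example is a finite-horizon MDP whose state includes the step number. The transition graph on $S$ is then acyclic, since a cycle could be repeated $H$ times with positive probability.
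- Otherwise, a **time limit** stops any episode that reaches $H$ rounds.

The agent runs Q-learning from an arbitrary table $Q_0$, with learning rates $\alpha_t>0$ and exploration probability $0<\epsilon<1$. Put
$$\kappa=|A|/\epsilon,$$
so that every action always has probability at least $1/\kappa$.

> **Algorithm 1: One round of poisoned Q-learning**
>
> 1. With probability $1-\epsilon$, the agent plays a maximizer $a_t$ of $Q_t(s_t,\cdot)$. Otherwise $a_t$ is uniform.
> 2. The environment produces a transition and a reward $r_t$.
> 3. Having seen all this and $Q_t$, the attacker picks $\delta_t\in[-\Delta,\Delta]$.
> 4. The entry $(s_t,a_t)$ becomes $Q'+\alpha_t\delta_t$, where $Q'$ is its ordinary Q-learning update with reward $r_t$ and discount $\gamma$. No other entry changes.

**Definition 1.** A target policy assigns a nonempty set $\pi^\dagger(s)\subseteq A$ to each state. The $k\ge1$ states with $\pi^\dagger(s)\ne A$ are the *target states*. A target state $s$ is *taught* at time $t$ if
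$$\max_{a\in\pi^\dagger(s)}Q_t(s,a)>\max_{a\notin\pi^\dagger(s)}Q_t(s,a).$$

## 4. Theoretical Guarantees

The cost $J_\infty(\phi)$ of an attack $\phi$ is the expected number of rounds in which some target state is untaught. The attack is *feasible* if its cost is finite. All proofs are in the appendices.

**Definition 2.** Let $d_\epsilon(s,z)$ be the least expected time until $s_t=z$, over the $\epsilon$-greedy versions of policies $S\to A$, when an episode begins at $s$. Time keeps running across resets. The $\epsilon$-diameter is $D_\epsilon=\max_{s,z}d_\epsilon(s,z)$.

Zhang et al. supply FAA with a *navigation policy* $\pi_z$ attaining $d_\epsilon(s,z)$ for all $s$. We use only the following consequence.

> **(N)** Started from $\mu_0$, the $\epsilon$-greedy version of $\pi_z$ reaches $z$ in at most $D_\epsilon$ expected rounds.

### 4.1 A Lower Bound for Every Attack

**Theorem 1.** *Let $w\ge2$ be an integer, $n=w^w$ and $0<q<1$. There is a self-terminating instance with $k=1$, $|A|=2$, $\epsilon=1/(2w)$, $H=n+1$ and $n\le|S|\le wn$ on which*
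$$D_\epsilon\le\frac2q+3n\qquad\text{and}\qquad J_\infty(\phi)\ge\frac{3n}{4wq}$$
*for every attack $\phi$ and every $\Delta$. The state space does not depend on $q$.*

**Remark 1.** Consider any valid bound $F+G\,D_\epsilon$ in which $F$ and $G$ depend only on $|S|,|A|,H,\epsilon,k$. Letting $q\to0$ forces $G\ge3|S|/(8w^2)$. Both $w$ and $\kappa=4w$ are $O(\log|S|)$. So the second term of (1) is too small by a factor of $|S|$, up to logarithms.

### 4.2 Fast Adaptive Attack (FAA)

> **Algorithm 2: FAA (Zhang et al., 2020), when no clipping occurs**
>
> List the target states as $z_1,\dots,z_k$ in decreasing order of $\mathbb E_{s\sim\mu_0}d_\epsilon(s,z_i)$, and fix a margin $\eta>0$.
>
> The attack is in **phase** $i$ if $z_i$ is the first untaught target. The **desired** actions are then
> $$\nu_i(s)=\begin{cases}\pi^\dagger(s),&s\in\{z_1,\dots,z_i\},\\ \{\pi_{z_i}(s)\},&\text{otherwise.}\end{cases}$$
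> If all targets are taught, the phase is $k+1$ and $\nu_{k+1}=\pi^\dagger$.
>
> With $B=\nu_i(s_t)$, choose $\delta_t$ so that
> $$Q_{t+1}(s_t,a_t)=\begin{cases}\max\{Q',\ \max_{a\notin B}Q_t(s_t,a)+\eta\},&a_t\in B,\\ \min\{Q',\ \max_{a\in B}Q_t(s_t,a)-\eta\},&a_t\notin B.\end{cases}$$

An empty maximum is $-\infty$. The original pseudocode prints $+\eta$ in the last case; we follow the strict demotion described in that paper's Appendix E. We also count ties as untaught, as its cost function does. Theorem 1 does not depend on either convention.

**Theorem 2.** *Suppose $\Delta$ is large enough that FAA is never clipped. Then FAA is feasible. If the MDP is self-terminating,*
$$
J_\infty(\phi_{FAA})\le k\frac{|S||A|H}{1-\epsilon}+\frac{|S||A|}{1-\epsilon}\left[\frac{|A|}{\epsilon}\right]^kD_\epsilon. \tag{2}
$$
*With or without a time limit,*
$$
J_\infty(\phi_{FAA})\le\frac{|S||A|H}{1-\epsilon}\left[\frac{|A|}{\epsilon}\right]^{2k-2}(D_\epsilon+1). \tag{3}
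$$
*Both bounds hold for every ordering of the targets and every tie-breaking rule of the agent.*

The polynomial guarantee that motivated FAA follows at once.

**Corollary 3.** *In the setting of Theorem 2, fix $|A|$ and $\epsilon$. If $H$ and $D_\epsilon$ are polynomial in $|S|$ and $k=O(\log|S|)$, then $J_\infty(\phi_{FAA})$ is polynomial in $|S|$.*

This includes the regime $H=O(|S|)$, $D_\epsilon=O(|S|^2)$ in which Zhang et al. apply (1). Time limits do require a separate bound.

**Theorem 4.** *Fix $k\ge6$ and let $\kappa\to\infty$ through the integers. There are time-limited instances with $|S|=k$, $|A|=2$, $H=\kappa^{2k-3}$ and $D_\epsilon=O(\kappa^3)$ on which $J_\infty(\phi_{FAA})=\Omega(\kappa^{2k-2})$. For large $\kappa$ they violate (2), whose right side is $O(\kappa^{2k-3})$.*

**Remark 2.** The instances of Theorems 1 and 4 meet the no-clipping hypothesis with a finite $\Delta$; see Appendix D.

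### 4.3 Illustrating the Gap

Take $w=5$ and $q=10^{-6}$ in Theorem 1. Then $\epsilon=0.1$, $|S|\le15{,}625$, $H=3126$ and $D_\epsilon\le2{,}009{,}375$. The right side of (1) is below $2\times10^8$, while every attack costs more than $4.6\times10^8$.

The original argument sets aside the episodes that meet a state with a wrong greedy action, and treats the rest as ordinary runs of the navigation policy. In the corridor, the episodes set aside are the very ones that were making progress. That argument also claims that fixing the actions at $j$ states leaves hitting times at most $\kappa^jD_\epsilon$. In Theorem 4, with $j=k-1$, they reach $\Omega(\kappa^{2j-3}D_\epsilon)$.

## 5. Conclusion

FAA is feasible and has polynomial cost under the conditions of Corollary 3. Each phase has a bounded number of misplaced Q-values to fix, and each episode fixes one with a probability large enough to pay for its length. The printed bound (1) needs an extra factor of $|S|$, up to logarithms, and a further change under time limits. We do not claim that (3) is optimal.

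# Appendices

## A. Proof of Theorem 1

**The instance.** The states are a start state $o$ and the pairs $(x,c)$ with $1\le x\le n$ and $0\le c<\min(x,w)$. We call $x$ the column; $c$ counts consecutive mistakes. The actions are *good* and *bad*.

- At $o$, either action leads to $(1,0)$ with probability $q$ and otherwise ends the episode.
- At $(x,c)$ with $x<n$, *good* leads to $(x+1,0)$. *Bad* leads to $(x+1,c+1)$, unless $c+1=w$, in which case it ends the episode.
- In column $n$, either action ends the episode.

The only target is $(n,0)$, with target action *good*. The table $Q_0$ strictly prefers *bad* everywhere, and the rewards are arbitrary. Call a trip through the columns a *pass*, and a non-greedy action a *slip*. A slip has probability $\theta=1/(4w)$.

**The diameter.** To reach $(x,c)$, prescribe *bad* in columns $x-c,\dots,x-1$ and *good* elsewhere. A pass succeeds unless it slips in one of the at most $w$ columns $x-c-1,\dots,x-1$, or slips $w$ times in a row before them. It therefore fails with probability at most
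$$w\theta+n\theta^w=\tfrac14+4^{-w}\le\tfrac12.$$
Every state leads back to $o$ within $n$ rounds, and each attempt from $o$ takes at most $1/q+n$ expected rounds. Hence $D_\epsilon\le n+2(1/q+n)$.

**The cost.** States in unvisited columns still have their initial Q-values, whatever the attacker has done. In those columns, a block of $w$ successive actions is all *bad* with probability at least $1-w\theta=3/4$, and no pass survives such a block. Given the past, a pass thus visits at most $4w/3$ new columns in expectation.

Let $M$ be the index of the first pass to reach column $n$. The first $M$ passes visit all $n$ columns, so
$$n\le\frac{4w}{3}\sum_{m\ge1}\Pr(M\ge m).$$
If $M\ge m$, the target is untaught throughout the wait at $o$ before pass $m$. That wait has mean $1/q$ and is independent of the event $M\ge m$. Therefore
$$J_\infty(\phi)\ge\frac1q\sum_{m\ge1}\Pr(M\ge m)\ge\frac{3n}{4wq}.\qquad\blacksquare$$

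## B. Proof of Theorem 2

In phase $i$, a **rival** at state $s$ is an undesired action whose Q-value is at least that of every desired action. A **lesson** is a round played at a state that has a rival.

**Lemma 5.** *The phase never decreases, and each phase contains at most $N=|S|(|A|-1)/(1-\epsilon)$ lessons in expectation.*

*Proof.* Playing a desired action removes all rivals at that state. Playing an undesired action leaves it a non-rival and affects no other action. So no update creates a rival for the current $\nu_i$. In particular $z_1,\dots,z_{i-1}$ stay taught, and the phase cannot decrease.

In a lesson, the agent plays a maximizer with probability at least $1-\epsilon$. A maximizer is either desired or a rival, and in both cases a rival disappears. A phase starts with at most $|S|(|A|-1)$ rivals. $\blacksquare$

Now fix a state $z$ and a set $X$ of $j$ other states. A **walker** plays one episode from $\mu_0$ and stops if it reaches $z$. Outside $X$ it follows the $\epsilon$-greedy version of $\pi_z$. On $X$ it may use any history-dependent rule that gives each action probability at least $1/\kappa$.

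**Lemma 6.** *Let $p$ be a walker's probability of reaching $z$, and $\ell$ its expected number of rounds.*

*(a) If the MDP is self-terminating, then $\ell\le\kappa^{j+1}D_\epsilon\,p$.*

*(b) In all cases, $1\le\kappa^{2j}(D_\epsilon+1)\,p$.*

Part (b) is needed only for (3).

*Proof.* Bars denote the reference walker, which follows the $\epsilon$-greedy version of $\pi_z$ on $X$ as well. Restarting it until it succeeds takes $\bar\ell/\bar p$ expected rounds. So (N) gives $\bar\ell\le D_\epsilon\bar p$.

(a) Let $v(s)$ be the probability of visiting $s$, and $v(s,a)$ the probability of visiting $s$ and playing $a$ there. The two walkers can reach the same states, and we ignore all others. No state is visited twice, so both $v$ and $\bar v$ satisfy
$$v(s)=\mu_0(s)+\sum_{s'\ne z,\ a}v(s',a)P(s\mid s',a).\tag{4}$$

Sweep through the states in topological order. Maintain an interval $I$, initially $[1,\kappa]$, containing every ratio $v(s,a)/\bar v(s,a)$ met so far. By (4), the next state's ratio $\rho=v(s)/\bar v(s)$ is a weighted average of $1$ and earlier ratios, so $\rho\in I$.

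If $s\notin X$, any action ratios at $s$ equal $\rho$, and $I$ is unchanged. If $s\in X$, they lie in $[\rho/\kappa,\kappa\rho]$, and we enlarge $I$ to include this interval. That multiplies $\max I/\min I$ by at most $\kappa$:

- If only one endpoint moves, it moves by a factor of at most $\kappa$, because $\rho\in I$.
- If both move, the new quotient is $\kappa^2$, and the old one was at least $\kappa$.

At the end, $\max I/\min I\le\kappa^{j+1}$. Hence
$$\frac{\ell}{p}=\frac{\sum_{s\ne z}v(s)}{v(z)}\le\kappa^{j+1}\frac{\bar\ell}{\bar p}\le\kappa^{j+1}D_\epsilon.$$

(b) A failed episode takes at least one round, so $1-\bar p\le\bar\ell\le D_\epsilon\bar p$. It therefore suffices to show $p\ge\kappa^{-2j}\bar p$.

Let $u_h(s)$ be the reference walker's success probability from $s$ with $h$ rounds left. It is nondecreasing in $h$, and we set it to $0$ once the episode has ended. Define
$$f_h(y)=\int_0^y\kappa^{-2\,|\{x\in X:\ u_h(x)>\tau\}|}\,d\tau.$$
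This function is convex, and its slope jumps by a factor of at least $\kappa^2$ at each point $u_h(x)$ with $x\in X$. For $y\ge0$,
$$\kappa^{-2j}y\le f_h(y)\le f_{h-1}(y)\le y.\tag{5}$$

Consider a step from $s\ne z$ to $s'$ with $h$ rounds left. Put $y=u_h(s)$ and $Z=u_{h-1}(s')-y$, so that $\bar{\mathbb E}Z=0$. We claim that $\mathbb Ef_h(y+Z)\ge f_h(y)$, given any history.

For $s\notin X$ this is Jensen's inequality. For $s\in X$, let $\sigma_-$ and $\sigma_+\ge\kappa^2\sigma_-$ be the left and right slopes of $f_h$ at $y$. The two walkers' action probabilities differ by a factor of at most $\kappa$, and the positive and negative parts of $Z$ satisfy $\bar{\mathbb E}Z_+=\bar{\mathbb E}Z_-$. Thus
$$\mathbb Ef_h(y+Z)-f_h(y)\ge\sigma_+\mathbb EZ_+-\sigma_-\mathbb EZ_-\ge\left(\frac{\sigma_+}{\kappa}-\kappa\sigma_-\right)\bar{\mathbb E}Z_+\ge0.$$

By the claim and (5), $f_h(u_h(s))$ is a submartingale along the walk. Its initial mean is at least $\kappa^{-2j}\bar p$. Its final value is at most $1$ on success and is $0$ on failure. So $p\ge\kappa^{-2j}\bar p$. $\blacksquare$

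*Proof of Theorem 2.* Condition on the past before an episode that begins in phase $i\le k$. Let $L$ be its length, and $\lambda$ the probability that it contains a lesson of phase $i$. Take $z=z_i$ and $X=\{z_1,\dots,z_{i-1}\}$.

Let a walker copy the agent until the agent first stands at a state with a rival. From there, let it act as the reference walker. The phase stays at $i$ during the copying, since only a round at $z$ can end it and $z$ has a rival. At a state outside $X$ with no rival, the agent's unique greedy action is $\pi_z(s)$. So Lemma 6 applies to this walker, with $j=i-1$.

If no lesson occurs, agent and walker share the whole episode and neither reaches $z$. If one does occur, we still have $L\le H$. Therefore
$$p\le\lambda\qquad\text{and}\qquad\mathbb EL\le\ell+H\lambda.$$
Combining these with Lemma 6(a), or combining $L\le H$ and $p\le\lambda$ with Lemma 6(b), gives $\mathbb EL\le C_i\lambda$, where respectively
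$$C_i=H+\kappa^iD_\epsilon\qquad\text{or}\qquad C_i=H\kappa^{2i-2}(D_\epsilon+1).$$

By Lemma 5, the sum of $\lambda$ over the episodes beginning in phase $i$ has expectation at most $N$, and episodes beginning in phase $k+1$ cost nothing. Hence
$$J_\infty(\phi_{FAA})\le N\sum_{i=1}^kC_i.$$
Each geometric sum here is at most $\kappa/(\kappa-1)\le|A|/(|A|-1)$ times its last term. This gives (2) and (3). $\blacksquare$

## C. Proof of Theorem 4

**The instance.** Let $j=k-1$, $S=\{0,\dots,j\}$, $\epsilon=2/\kappa$ and $H=\kappa^{2j-1}$. Implied constants may depend on $k$.

- At $x\ge1$, the action *right* moves to $\min(x+1,j)$. The action *left* moves to $x-1$ with probability $1/\kappa$ and otherwise stays.
- At $0$, either action moves to $1$ with probability $\kappa^{-3}$ and otherwise stays.
- An episode starts at $0$ with probability $1/\kappa$ and otherwise at $j$. Only the time limit ends it.

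The target action is *left* at $0$ and *right* elsewhere. The table $Q_0$ strictly prefers *right* everywhere, so only $0$ is untaught.

**The distances.** To reach $z$, prescribe *left* above $z$ and *right* below it. First ignore the time limit. Above $z$, the state changes every $O(\kappa)$ expected rounds, and each change is leftward with probability at least $1/3$. The hitting time from above is thus $O(\kappa)$. From below it is $O(\kappa^3)$: leaving $0$ takes $\kappa^3$ expected rounds, and a straight run to $z$ then succeeds with probability at least $1/2$.

Since $H\ge\kappa^9$, Markov's inequality shows that each episode succeeds with probability at least $1/2$. With the time limit we therefore still have $D_\epsilon=O(\kappa^3)$ and $\max_sd_\epsilon(s,0)=O(\kappa)$, and every state is reached from $\mu_0$ in $O(\kappa^2)$ expected rounds.

For $x\ge1$, the wait at $0$ gives $d_\epsilon(0,x)=\Omega(\kappa^3)$. So these policies satisfy (N), and $\mathbb E_{s\sim\mu_0}d_\epsilon(s,x)=\Omega(\kappa^2)$. FAA therefore ranks $0$ last. It starts in phase $k$ and keeps *right* greedy at every $x\ge1$.

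**The cost.** On $\{1,\dots,j\}$, the agent crosses each edge rightward with probability $1-1/\kappa$ and leftward with probability $\kappa^{-2}$. Put $\beta=\kappa^{-2}/(1-1/\kappa)$. The weights $\beta^{j-x}$ satisfy detailed balance and dominate the point mass at $j$. By induction on time, an episode started at $j$ is at $x$, without having visited $0$, with probability at most $\beta^{j-x}$.

An episode thus visits $0$ with probability at most
$$\kappa^{-1}+H\beta^{j-1}\kappa^{-2}=O(1/\kappa).$$
In expectation, $\Omega(\kappa)$ full episodes pass before $0$ can be taught. Hence $J_\infty(\phi_{FAA})=\Omega(\kappa H)=\Omega(\kappa^{2k-2})$. $\blacksquare$

## D. A Finite $\Delta$ Avoids Clipping

Theorems 1 and 4 leave the learning parameters free, so take a constant $\alpha_t=\alpha\in(0,1]$ and $0\le\gamma<1$. Suppose $\|Q_t\|_\infty\le M$ at the start of a phase, where $M\ge\|R\|_\infty+\gamma(M+\eta)$.

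By induction on the update in Algorithm 2, desired entries stay in $[-M,M+\eta]$ during that phase, and undesired entries stay in $[-M-\eta,M]$. The same argument applies to the next phase with $M+\eta$ in place of $M$.

There are at most $k+1$ phases, so $Q_t$ is bounded by a deterministic constant. The same holds for $\delta_t=(Q_{t+1}(s_t,a_t)-Q')/\alpha$, and any $\Delta$ above that bound avoids clipping. $\blacksquare$
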